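\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\vl}{\mathrm{vol}}
\newcommand{\hd}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}
\begin{frontmatter}

\title{Protecting Entire Data Streams by Quantization: Exact Rate Thresholds in Distributed Online Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantization can provide local differential privacy over infinitely many iterations, but the existing guarantee concerns one data point at a time. This paper studies the protection of an agent's entire i.i.d.\ data stream. Replacing the stream by an independent copy must change everything the adversary ever sees by at most $\delta$ in expected total variation. We consider $m\ge2$ agents on a strongly connected directed graph, convex Lipschitz losses on a convex body in $\mathbb{R}^d$, and $0<\delta\le1/50$, and we determine all nonincreasing rates $r(t)$ for which the worst-case expected optimality gap can be $O(r(t))$. If all randomness is public, the rate is attainable if and only if $\sum_t t^{-3/2}/r(t)<\infty$. If agents may keep randomness secret, it is attainable if and only if $\sum_t t^{-2}/r(t)^2<\infty$. The thresholds therefore lie at $(\ln t)/\sqrt t$ and $\sqrt{(\ln t)/t}$. Dithered quantization attains every feasible rate, and the impossibility results cover arbitrary interactive algorithms. For smooth losses, we also obtain the coefficient $\sqrt{d/m}/\delta$, whose order cannot be improved for small $\delta$.
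\end{abstract}

\end{frontmatter}

\section{Introduction}

In distributed online stochastic optimization, agents receive data sequentially and exchange messages in order to minimize the average of their expected losses. The exchange never ends, so an eavesdropper collects an unlimited number of messages. Exact convergence with a finite cumulative privacy budget has been obtained by noise injection \cite{WN,CW}, also under quantized communication \cite{CWZ}. For a fixed sample size, the optimal accuracy under record-level $(\epsilon,\delta)$-privacy without a trusted server is known up to logarithms \cite{LR,GLZW}.

A second approach lets the quantizer supply the privacy. Wang and Ba\c{s}ar \cite{WB} obtained $(0,\delta)$-differential privacy for each iteration in this way. Zhang, Kui, Ma and Wu \cite{ZKMW} made the quantization step decay, and proved almost sure convergence together with $(0,\delta)$-local differential privacy (LDP) over an infinite horizon.

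The aim of \cite{ZKMW} is to keep each local dataset from being inferred, at no cost in convergence speed. Its guarantee, however, compares streams that differ in one entry. An agent that publishes each of its samples independently with probability $\delta$ meets this guarantee, although it discloses infinitely many samples. It is therefore natural to ask whether quantization can protect the whole infinite stream at once, and what this costs in convergence rate.

For a single learner with a finite sample, insensitivity to resampling all the data is known as replicability \cite{ILPS} when the randomness is shared, and as total variation indistinguishability \cite{KKMV} when it is not. These notions are statistically equivalent, through correlated sampling \cite{KKMV,Bun}. Replicable mean estimation is governed by isoperimetry \cite{HIKLY}, and sequences of decisions have been replicated over a finite horizon in bandit problems \cite{Esf}. In our problem each agent must commit to a message before it sees later samples and replies, and one budget must cover all time. To our knowledge, the attainable rates in this setting have not been determined before. The main contributions are as follows.

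1) We give quantized algorithms that converge exactly and protect each agent's entire stream, in addition to satisfying the LDP notion of \cite{ZKMW}. They need no secret randomness. With probability at least $1-\delta$, an agent sends forever the same bits that it would have sent on a completely fresh stream.

2) For convex Lipschitz losses on a convex body, $m\ge2$ and $\delta\le1/50$, we characterize the attainable worst-case rates by two series tests (Corollary 1). In particular, $(\ln t)^p/\sqrt t$ is attainable with public randomness exactly when $p>1$, and with secret randomness exactly when $p>1/2$. Thus the equivalence of \cite{KKMV,Bun} does not extend to our setting.

3) For smooth losses, one algorithm attains these logarithmic rates with the coefficient $\sqrt{d/m}/\delta$ and no further logarithmic factor. For $\delta\le1/1500$, a lower bound at each fixed time shows that this coefficient has the optimal order (Theorem 4).

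\hd{Notations.} We write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean. For probability laws with densities $p$ and $q$, $\TV(p,q)=\frac12\int|p-q|$ and $\aff(p,q)=\int\sqrt{pq}$. Recall that $\aff\ge1-\TV$, and that applying the same channel to both laws cannot decrease $\aff$. The letters $C$ and $c$ denote positive absolute constants whose values may change.

\section{Problem Formulation and Preliminaries}

\subsection{Distributed Online Stochastic Optimization}

Let $\Theta\subset\mathbb{R}^d$ be a convex body, that is, a compact convex set with nonempty interior, and let $D$ be its diameter. The agents solve
\begin{equation}
\min_{\theta\in\Theta}F(\theta)=\frac1m\sum_{i=1}^m\E_{x\sim\Phi^i}[l_i(\theta,x)].\label{problem}
\end{equation}
Let $\theta^*$ be a minimizer and $F^*=F(\theta^*)$. An unconstrained problem is covered when a ball containing a minimizer is known.

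At time $t=1,2,\dots$, agent $i$ receives a sample $x_t^i\sim\Phi^i$ and holds an estimate $\theta_t^i\in\Theta$. All samples are independent. The distributions $\Phi^i$ are unknown and may differ. We write $\mathcal{D}^i=(x_t^i)_{t\ge1}$ and
\[
f_n^i(\theta)=\frac1n\sum_{t=1}^n l_i(\theta,x_t^i),\qquad F_n=\frac1m\sum_{i=1}^m f_n^i .
\]

\hd{Assumption 1.} Each $l_i(\theta,x)$ is integrable in $x$ and convex in $\theta$, and it has a measurable subgradient with $\|\nabla l_i(\theta,x)\|\le G$.

\hd{Assumption 2.} The directed communication graph is strongly connected. The agents have distinct labels, and they know $m$ and an upper bound $\Delta\ge1$ on its diameter.

The next assumption is needed only for Algorithm 1.

\hd{Assumption 3.} Each $\nabla l_i(\cdot,x)$ is $L$-Lipschitz.

By relaying messages for $\Delta$ time steps, every agent can deliver one message to all the others. We call this a \emph{round}. The common-root condition on the two graphs in \cite{ZKMW} implies that their union is strongly connected.

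\hd{Lemma 1.} Under Assumption 1, the oscillation $W_n=\max_\Theta(F_n-F)-\min_\Theta(F_n-F)$ satisfies $\E W_n\le CGD\sqrt{d/(mn)}$.

\hd{Proof.} The increment of $F_n-F$ between $\theta$ and $\theta'$ is an average of $mn$ independent centered variables bounded by $2G\|\theta-\theta'\|$. It is therefore sub-Gaussian with parameter $2G\|\theta-\theta'\|/\sqrt{mn}$. For $s\le D$, the set $\Theta$ is covered by $(3D/s)^d$ balls of radius $s$. Dudley's inequality \cite[Section 8.1]{Ver} bounds $\E W_n$ by $CG(mn)^{-1/2}\int_0^D\sqrt{d\ln(3D/s)}\,ds$. \hfill$\square$

\subsection{Local Privacy of a Data Stream}

An algorithm may use a public random variable $U$ and independent secret randomness at each agent, all independent of the data. Finitely many messages, with values in standard Borel spaces, are sent at each time. A message depends on $U$, on earlier messages, and on the sender's secret randomness and samples received so far. Agent $i$ forms $\theta_t^i$ from the same information. The algorithm is \emph{public-coin} if it uses no secret randomness.

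The \emph{view} $V^i$ consists of $U$, all messages ever sent, and the data and secret randomness of all agents other than $i$. It represents an eavesdropper on every link who colludes with all the other agents. These agents are curious, but they follow the algorithm. The first definition is the notion used in \cite{ZKMW}, stated for this view.

\hd{Definition 1 ($(0,\delta^i)$-LDP).} For any fixed data of the other agents, and any two streams of agent $i$ that differ in one entry, the two laws of $V^i$ are within total variation $\delta^i$.

\hd{Definition 2 ($\delta^i$-stream privacy).} For all $\Phi^1,\dots,\Phi^m$, with $\mathcal{D}'^i$ an independent copy of $\mathcal{D}^i$,
\[
\E\,\TV\big(\mathrm{Law}(V^i\mid\mathcal{D}^i),\mathrm{Law}(V^i\mid\mathcal{D}'^i)\big)\le\delta^i .
\]
Here $\mathrm{Law}(V^i\mid\mathcal{D})$ is the law of the view when agent $i$ runs on $\mathcal{D}$. An algorithm is \emph{$\delta$-stream private} if this holds for every agent with $\delta^i=\delta$.

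Definition 2 is the local, infinite-horizon form of the notion in \cite{KKMV}. For a public-coin algorithm, its left side is the probability that resampling $\mathcal{D}^i$ ever changes a message, as in \cite{ILPS}.

\hd{Remark 1.} For every measurable set $\mathcal{S}$, Definition 2 gives
\[
\PP[(\mathcal{D}^i,V^i)\in\mathcal{S}]\le\PP[(\mathcal{D}'^i,V^i)\in\mathcal{S}]+\delta^i,
\]
where $V^i$ is generated from $\mathcal{D}^i$ on both sides. Hence an attack that reconstructs some sample of its own choosing succeeds almost as often against a stream that was never used. The definition is an average over the data, and it does not conceal the distribution $\Phi^i$. It complements the worst-case guarantee of Definition 1.

\subsection{Dithered Stochastic Quantizer}

We precede stochastic rounding by the rejection step of Kindler, O'Donnell, Rao and Wigderson \cite{KORW}. Let $p(w)=\prod_{k=1}^d2\cos^2(\pi w_k)$ on $[-\frac12,\frac12)^d$ and $p=0$ elsewhere. A \emph{dither} consists of independent variables $U_0,U_1,\dots$, uniform on $[0,1)^d$, and $Y_1,Y_2,\dots$, uniform on $[0,2^d]$.

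Given an input $y$ and a step $h$, let $w^{(s)}$ be the point of $\mathbb{Z}^d+U_s$ in the cube $y/h+[-\frac12,\frac12)^d$. Accept the first $s\ge1$ with $Y_s<p(w^{(s)}-y/h)$, and output
\begin{equation}
Q_h(y)=h\lfloor w^{(s)}+U_0\rfloor\in h\mathbb{Z}^d,\label{quantizer}
\end{equation}
where the floor is taken coordinatewise. Only an integer vector is transmitted. The receiver does not need the dither, which may be either public or secret.

\hd{Lemma 2.} Let $\eta=\|y-y'\|/h$. The following statements hold.

a) $\E Q_h(y)=y$, $\E\|Q_h(y)-y\|^2\le dh^2$, and $\|Q_h(y)-y\|\le2h\sqrt d$.

b) With a common dither, $\PP[Q_h(y)\ne Q_h(y')]\le2\pi\eta$.

c) The laws of $Q_h(y)$ and $Q_h(y')$ have affinity at least $1-\pi^2\eta^2/2$.

\hd{Proof.} The accepted point has density $p_y=p(\cdot-y/h)$, which is symmetric about $y/h$. The final rounding is unbiased. Each of the two stages contributes variance at most $h^2/4$ per coordinate, and together they move a coordinate by at most $3h/2$. This proves a).

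The function $\sqrt p$ is Lipschitz. Its partial derivatives are orthogonal in $L^2$ and have norm $\pi$. Hence $\|\sqrt{p_y}-\sqrt{p_{y'}}\|_{L^2}\le\pi\eta$. This proves c), and the Cauchy--Schwarz inequality gives $\int|p_y-p_{y'}|\le2\pi\eta$.

In one trial, both inputs accept the same point with probability $2^{-d}\int\min\{p_y,p_{y'}\}$. At least one of them accepts with probability at most $2^{-d}\int\max\{p_y,p_{y'}\}$. The outputs agree with probability at least the ratio of these numbers, which is at least $1-\int|p_y-p_{y'}|$. This proves b). \hfill$\square$

\section{Stream-Private Distributed Online Stochastic Optimization Algorithms}

The quantization cell will be wider than the sampling fluctuation of its input. An agent then usually sends the message that it would send if it knew $\Phi^i$ exactly. The difficulty is that higher accuracy requires more messages. To reach the exact thresholds, their total privacy cost must stay within a factor independent of $t$ of the cost of one message.

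Epoch $j=0,1,\dots$ occupies the times $2^j\le t<2^{j+1}$ and uses the first $n=2^j$ samples of each agent. During it, all agents hold the estimate $\theta_t^i=\vartheta_j$ and compute $\vartheta_{j+1}$. The point $\vartheta_0\in\Theta$ is fixed, and a skipped epoch sets $\vartheta_{j+1}=\vartheta_j$. Every quantization uses a fresh dither.

Each agent chooses a public level $\delta^i\in(0,1)$. A common sequence $b_j\in(0,1]$ divides the budget among the epochs. We write
\[
\bar\delta=\Big(\frac1m\sum_i(\delta^i)^{-2}\Big)^{-1/2},\qquad\delta_{\min}=\min_i\delta^i .
\]

Algorithm 1 treats smooth losses. It queries gradients at running averages \cite{Cut} and transmits their differences along a binary tree, following \cite{DNPR,AFKT,ZTC}. Equal quantization steps on all levels of the tree would cost a factor growing with its depth. We enlarge the steps geometrically toward the leaves, and absorb the resulting errors with one proximal term for each time scale. For $k\ge1$, let $2^{\ell(k)}$ be the largest power of two dividing $k$, and call $k^-=k-2^{\ell(k)}$ the parent of $k$.

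\begin{algorithm}[htp]
\caption{Epoch $j$ for Smooth Convex Losses}
\textbf{Parameters:} Skip the epoch if $n<2\Delta$. Otherwise let $K=2^q$ be the largest power of two not exceeding $n/\Delta$. Set $\ell(0)=q$, $a=(K-1)/3$, and
\begin{gather*}
h^i=\frac{4\pi(G+18LD)}{\delta^ib_j\sqrt n},\qquad
\sigma_j^2=\frac d{m^2}\sum_i(h^i)^2,\\
\rho_\ell=(2^\ell/K)^{1/4},\qquad\gamma_\ell=K\sigma_j\rho_\ell/D .
\end{gather*}
\textbf{Initialization:} Set $v_0=v_1=z_0=\vartheta_j$. Each agent sends $Q_{h^i}(\nabla f_n^i(v_0))$. Let $g_0$ be the average.

\textbf{Iterations:} For $k=1,\dots,K-1$:

a) Agent $i$ quantizes $\nabla f_n^i(v_k)-\nabla f_n^i(v_{k^-})$ with step $h^i/\rho_{\ell(k)}$ and sends the result. Let $g_k$ be $g_{k^-}$ plus the average of these messages.

b) Every agent computes the minimizer $z_k$ over $\Theta$ of
\[
\langle g_k,z\rangle+\sum_{\ell=0}^{\ell(k)}\frac{\gamma_\ell}2\|z-z_{k-2^\ell}\|^2
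\]
and sets $v_{k+1}=(a\vartheta_j+z_1+\dots+z_k)/(a+k)$.

\textbf{Output:} $\vartheta_{j+1}=v_K$.
\end{algorithm}

Algorithm 2 needs no smoothness. It is a quantized center-of-gravity method, in the tradition of \cite{TL}. Its query points are random and its precision is refined only on demand. As a result, the expected number of messages at the finest precision does not grow with $j$.

\begin{algorithm}[htp]
\caption{Epoch $j$ for Convex Lipschitz Losses}
\textbf{Parameters:} For a sufficiently large absolute constant $C_1$, set
\[
\alpha=\frac{C_1d^{3/2}\ln(2d)\,GD}{\delta_{\min}b_j\sqrt n},\qquad S=\Big\lceil\log_2\frac{GD}\alpha\Big\rceil,
\]
and $\alpha_s=2^s\alpha$. Skip the epoch if $\alpha>GD$ or $n<4d\Delta(j+1)^2$.

\textbf{Initialization:} $P=\Theta$.

\textbf{Iterations:}

a) Let $o$ be the centroid of $P$. Using fresh public randomness, draw $v$ uniformly from $o+(P-o)/(12d)$.

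b) For $s=S,S-1,\dots,0$, each agent quantizes $\nabla f_n^i(v)$ with step $\alpha_s/(2D\sqrt d)$ and sends the result. Let $g$ be the average, and let $w=\max_{\theta,\theta'\in P}\langle g,\theta-\theta'\rangle$. As soon as $w\ge24d\alpha_s$, replace $P$ by
\[
\{\theta\in P:\langle g,\theta-v\rangle\le2\alpha_s\}
\]
and return to a).

\textbf{Output:} If no level $s$ produces a cut, $\vartheta_{j+1}=v$.
\end{algorithm}

\hd{Lemma 3.} Run an epoch of Algorithm 2 that is not skipped, with the $f_n^i$ replaced by any fixed convex functions whose chosen subgradients are bounded by $G$. Let $\hat F$ be their average. The epoch ends within $4d(j+1)^2$ rounds, and its output satisfies $\hat F(v)-\min_\Theta\hat F\le25d\alpha$. The expected number of rounds at level $s$ is at most $Cd(s+\ln(2d))$.

\hd{Proof.} Let $\Lambda(u)=\{\theta\in\Theta:\hat F(\theta)\le\min_\Theta\hat F+u\}$. Convexity gives
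\begin{equation}
\vl\,\Lambda(\kappa\alpha)\le\kappa^d\,\vl\,\Lambda(\alpha),\qquad\kappa\ge1.\label{sublevel}
\end{equation}
By Lemma 2, $\|g-\nabla\hat F(v)\|\le\alpha_s/D$. For $\theta\in\Lambda(\alpha)$, it follows that $\langle g,\theta-v\rangle\le\hat F(\theta)-\hat F(v)+\alpha_s\le2\alpha_s$. Hence $P$ always contains $\Lambda(\alpha)$. In particular, if level $s$ produces no cut, then
\begin{equation}
\hat F(v)-\min_\Theta\hat F\le w+\alpha_s\le25d\alpha_s.\label{nocut}
\end{equation}
The case $s=0$ is the accuracy claim.

After a cut, each remaining point satisfies $\langle g,\theta-o\rangle\le w/(12d)+2\alpha_s\le w/(6d)$. By Gr\"unbaum's theorem \cite{Gru}, a halfspace whose boundary passes through $o$ contains at most a fraction $1-1/e$ of the volume of $P$. Every section of $P$ orthogonal to $g$ has area at most $d\|g\|\vl(P)/w$, because $P$ contains the cones joining the section to its two extreme points in direction $g$. Thus the retained fraction is at most $1-1/e+1/6<4/5$.

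Since $\Lambda(GD)=\Theta$, inequality \eqref{sublevel} allows at most $4dS$ cuts. There are therefore at most $(4dS+1)(S+1)$ rounds, and $S\le j$.

By \eqref{nocut}, an iteration reaches level $s<S$ only if $v\in\Lambda(50d\alpha_s)$. For $s=S$ this inclusion is automatic. Given the past, its probability is at most
\[
\min\Big\{1,\ (600d^22^s)^d\,\frac{\vl\,\Lambda(\alpha)}{\vl\,P}\Big\}.
\]
The volume ratio never exceeds one, and it grows by a factor of at least $5/4$ in each iteration. Along every run, these bounds sum to at most $C\,d\ln(600d^22^s)$. \hfill$\square$

\subsection{Convergence Analysis}

\hd{Theorem 1.} Let Assumptions 1 and 2 hold, let $i\in[m]$, and let $2^{j+1}\le t<2^{j+2}$.

a) If Assumption 3 holds and $b_j$ is nonincreasing, then Algorithm 1 satisfies
\[
\E F(\theta_t^i)-F^*\le C(G+LD)D\Big(\frac{\sqrt{d/m}}{\bar\delta\,b_j\sqrt t}+\frac\Delta t\Big).
\]

b) For $t$ larger than a number depending only on $d$ and $\Delta$, Algorithm 2 satisfies
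\[
\E F(\theta_t^i)-F^*\le\frac{Cd^{5/2}\ln(2d)\,GD}{\delta_{\min}\,b_j\sqrt t}.
\]

In either case, if $\sum_j2^{-j/2}/b_j<\infty$, then almost surely $F(\theta_t^i)\to F^*$ and every accumulation point of $\{\theta_t^i\}$ is optimal.

\hd{Proof.} The proof is given in the Appendix.

\subsection{Privacy Analysis}

Fix an agent $i$. In both algorithms, the $k$th message that it originates has the form $Q_{h_k}(y_k)$, where
\[
y_k=\frac1{n_k}\sum_{t=1}^{n_k}\phi_k(x_t^i),\qquad\|\phi_k\|\le B_k .
\]
Here $k$ counts messages over all epochs. The quantities $\phi_k,h_k,n_k,B_k$ are determined by earlier messages and the public query points. Everything else that the agent sends is a relay. Set $\beta_k=B_k/(h_k\sqrt{n_k})$.

In a \emph{reference run}, agent $i$ quantizes a substitute $\bar y_k$ in place of $y_k$. We use two kinds. In the first, $\bar y_k=\E_{x\sim\Phi^i}\phi_k(x)$ for all $k$. In the second, $\bar y_k$ is computed from another fixed stream.

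\hd{Lemma 4.} Agent $i$ satisfies Definitions 1 and 2 if one of the following holds in every reference run, for all fixed data of the other agents.

1) The dithers are public and $4\pi\E\sum_k\beta_k\le\delta^i$.

2) The dithers are secret and $4\pi(\E\sum_k\beta_k^2)^{1/2}\le\delta^i$.

\hd{Proof.} Fix all data. Evaluate both $y_k$ and $\bar y_k$ along the reference run, and let $\eta_k=\|y_k-\bar y_k\|/h_k$. We claim that the total variation between the real and reference views is at most
\begin{equation}
2\pi\E\sum_k\eta_k\quad\text{or}\quad2\pi\Big(\E\sum_k\eta_k^2\Big)^{1/2}\label{hybrid}
\end{equation}
in cases 1) and 2), respectively.

In case 1), give the two runs the same randomness. If they first differ at message $k$, then $Q_{h_k}(y_k)\ne Q_{h_k}(\bar y_k)$. The dither of this message is independent of $(y_k,\bar y_k,h_k)$. Lemma 2 b) and a union bound prove the claim.

Case 2) is a form of Hellinger subadditivity \cite{Jay}, which we verify directly. Condition on all randomness except the dithers of agent $i$. Let $\varrho_k$ be the square root of the conditional likelihood ratio of message $k$, real against reference, and let $R_k=\varrho_1\cdots\varrho_k$. Write $\E_k$ for the reference expectation given the earlier messages. Then $\E_k\varrho_k^2\le1$, and $\E_k\varrho_k\ge1-\pi^2\eta_k^2/2$ by Lemma 2 c). With $u=\min\{R_{k-1},1\}$,
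\begin{align*}
\E_k(1-R_k)_+^2&\le\E_k(1-u\varrho_k)^2\\
&\le(1-R_{k-1})_+^2+\pi^2\eta_k^2 .
\end{align*}
The total variation on the first $k$ messages equals $\E(1-R_k^2)_+\le2\E(1-R_k)_+$. Summing the displayed inequality, applying Jensen's inequality and letting $k\to\infty$ proves the claim.

A reference run of the first kind does not involve $\mathcal{D}^i$. Conditionally on that run, averaging over $\mathcal{D}^i$ therefore gives $\E\eta_k^2\le\beta_k^2$. The average of \eqref{hybrid} is thus at most $\delta^i/2$. Comparing both $\mathcal{D}^i$ and $\mathcal{D}'^i$ with this run yields Definition 2.

For Definition 1, use the neighboring stream as the reference. Then $\eta_k\le2B_k/(h_kn_k)\le2\beta_k$, so \eqref{hybrid} is at most $\delta^i$. \hfill$\square$

\hd{Theorem 2.} Consider Algorithm 1 under Assumptions 1--3, or Algorithm 2 under Assumptions 1 and 2. Over the infinite horizon, each agent $i$ has both $\delta^i$-stream privacy and $(0,\delta^i)$-LDP in each of the following cases.

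1) The dithers are public and $\sum_jb_j\le1$.

2) The dithers are secret and $\sum_jb_j^2\le1$.

\hd{Proof.} By Lemma 4, it suffices to show that the messages of epoch $j$ satisfy
\begin{equation}
\E\sum_k\beta_k\le\frac{\delta^ib_j}{4\pi},\qquad
\E\sum_k\beta_k^2\le\Big(\frac{\delta^ib_j}{4\pi}\Big)^2.\label{epoch}
\end{equation}

In Algorithm 1, $\|v_{k+1}-v_k\|\le D/a\le6D/K$. A message at level $\ell<q$ therefore has $B_k\le6LD2^\ell/K$, and there are $K/2^{\ell+1}$ such messages. The initial message has $B_k=G$. Since $\sum_{\ell<q}\rho_\ell<6$,
\[
\sum_k\beta_k\le\frac{G+3LD\sum_{\ell<q}\rho_\ell}{h^i\sqrt n}\le\frac{\delta^ib_j}{4\pi}.
\]
This holds along every run, so it gives both parts of \eqref{epoch}.

In Algorithm 2, Lemma 3 applies to either kind of reference run, since an expected subgradient is a subgradient of the expected loss. A message at level $s$ has $\beta_k=2^{1-s}GD\sqrt d/(\alpha\sqrt n)$. Summing over $s$, we obtain for $\nu=1,2$
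\[
\E\sum_k\beta_k^\nu\le Cd\ln(2d)\Big(\frac{GD\sqrt d}{\alpha\sqrt n}\Big)^\nu .
\]
This gives \eqref{epoch} when $C_1$ is large enough. \hfill$\square$

\hd{Remark 2.} The choice $b_j\propto(j+1)^{-p}$ gives almost sure convergence and the expected rate $(\ln t)^p/\sqrt t$. Theorem 2 permits any $p>1$ with public dithers and any $p>1/2$ with secret dithers. Each quantized vector occupies $O(d\ln(t+1))$ bits.

\hd{Remark 3.} The quantizer \eqref{quantizer} uses $2^d$ trials on average. With secret dithers, applying its one-dimensional version to each coordinate gives the same output law in linear time. With public dithers, one may use $h\lfloor y/h+U_0\rfloor$, which is the quantizer of \cite{ZKMW} with its coins made public. Its disagreement probability is at most $\sqrt d\,\|y-y'\|/h$. Multiplying $h^i$ and $\alpha$ by $\sqrt d$ then preserves Theorem 2, case 1), at the cost of a factor $\sqrt d$ in Theorem 1.

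\section{Limits on the Convergence Rate}

This section applies to all algorithms of Section 2.2, including those that broadcast real numbers on a complete graph. Let $T_t$ consist of $U$ and the messages up to time $t$.

We use the standard rectangle property of communication protocols (see \cite{BJKS}). Each message is generated from the information of one agent. Hence, for data in a finite alphabet, the density of $T_t$ is a product of one factor for each agent, with respect to a dominating measure that does not depend on the data. If the agents' private inputs and secret randomness are initially independent, they remain independent given $T_t$. The conditional law for each agent depends only on its own prior and its own factor.

\subsection{Exact Rate Thresholds}

Let $u$ be a unit vector along which $\Theta$ has width $D$. Consider the linear losses
\begin{equation}
l_1(\theta,x)=Gx\langle u,\theta\rangle,\qquad l_2(\theta,x)=-Gx\langle u,\theta\rangle,\label{hard}
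\end{equation}
where agents 1 and 2 have Bernoulli data with means $\mu_1,\mu_2\in I=[\frac14,\frac34]$. All other agents have zero loss and constant data. Assumptions 1 and 3 hold.

\hd{Theorem 3.} Let $m\ge2$ and $0<\delta\le1/50$, and let $r$ be positive and nonincreasing. Suppose that a $\delta$-stream private algorithm satisfies $\E F(\theta_t^2)-F^*\le r(t)$ for all $t$ and all problems \eqref{hard}. Let $t_1$ satisfy $r(t_1)\le10^{-10}GD/m$.

1) If the algorithm is public-coin, then
\[
\sum_{t\ge t_1}\frac1{t^{3/2}r(t)}\le\frac{Cm\delta}{GD}.
\]

2) Even if it uses secret randomness,
\[
\sum_{t\ge t_1}\frac1{t^2r(t)^2}\le\frac{Cm^2\delta}{G^2D^2}.
\]

The proof locates the privacy loss on the diagonal $\mu_1=\mu_2$, although every decision is optimal there. Let $P^t_{x,y}$ be the density of $T_t$ when $(\mu_1,\mu_2)=(x,y)$, and write $P^t_x=P^t_{x,x}$. Set $\lambda_t=10^9mr(t)/(GD)$, so that $\lambda_t\le1/8$ for $t\ge t_1$. The next lemma transfers the accuracy requirement to the diagonal, using the cut-and-paste idea of \cite{BJKS}.

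\hd{Lemma 5.} Under the hypotheses of Theorem 3, for $t\ge t_1$ and $y\in[\frac38,\frac58]$,
\[
\int\min\{P^t_{y-\lambda_t},P^t_y,P^t_{y+\lambda_t}\}\le\frac1{100}.
\]

\hd{Proof.} Put $x=y-\lambda_t$ and $z=y+\lambda_t$, and omit the superscript $t$. Divide $\Theta$ at the midpoint of the range of $\langle u,\theta\rangle$. The problems $(x,y)$ and $(z,y)$ have their minimizers in opposite halves, and choosing the wrong half costs at least $GD\lambda_t/(2m)$. Thus $\theta_t^2$ distinguishes them with error probabilities at most $\varepsilon=2\cdot10^{-9}$.

The law of $\theta_t^2$ given $T_t$ is the same in both problems. Hence $\aff(P_{x,y},P_{z,y})\le2\sqrt\varepsilon$. The rectangle property gives $P_xP_y=P_{x,y}P_{y,x}$ and $P_zP_y=P_{z,y}P_{y,z}$, so
\[
\min\{P_x,P_y,P_z\}\le(P_{x,y}P_{z,y})^{1/4}(P_{y,x}P_{y,z})^{1/4}.
\]
By the Cauchy--Schwarz inequality, the integral is at most $(2\sqrt\varepsilon)^{1/2}<1/100$. \hfill$\square$

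\hd{Proof of Theorem 3.} Let $X=(\mathcal{D}^1,\mathcal{D}^2)$ have means $(\mu,\mu)$, and let $X'$ be an independent copy. Resampling one agent at a time shows that the laws of the infinite transcript given $X$ and given $X'$ have expected total variation at most $2\delta$.

1) Fix $U$, so that the messages are functions of $X$. Call $\mu\in I$ \emph{settled} if, for every $t$, some value $\tau_t(\mu)$ of $T_t$ has probability at least $3/4$. For each $t$, the largest such probability is continuous in $\mu$. Hence the settled set is closed. At an unsettled $\mu$, the runs on $X$ and $X'$ differ with probability at least $1/4$. Therefore
\begin{equation}
\PP_U[\mu\text{ is unsettled}]\le8\delta,\qquad\mu\in I.\label{unsettled}
\end{equation}

Call the components of the unsettled set \emph{gaps}, and let $N(s)$ count the gaps longer than $s$. Their total length is $\int_0^\infty N(s)\,ds$. By \eqref{unsettled}, its expectation is at most $4\delta$.

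By Pinsker's inequality, the laws of the first $t$ sample pairs at $\mu$ and $\mu'$ are within total variation $\sqrt{16t/3}\,|\mu-\mu'|$. This is less than $1/2$ when $|\mu-\mu'|\le s_t:=1/(5\sqrt t)$. Two settled points that are this close must have the same $\tau_t$. If no gap between two settled points is longer than $s_t$, they are joined by a finite chain of settled points with steps at most $s_t$. Thus settled points with different $\tau_t$ are separated by a gap longer than $s_t$.

Now take $t\ge t_1$ and $y\in[\frac38,\frac58]$. The points $y$ and $y\pm\lambda_t$ are all settled with probability at least $1-24\delta$. By Lemma 5, they are all settled with the same $\tau_t$ with probability at most $\frac43\cdot\frac1{100}$. Hence, with probability at least $1/2$, the interval $[y-\lambda_t,y+\lambda_t]$ contains a gap longer than $s_t$.

A given gap lies in this interval for a set of $y$ of measure at most $2\lambda_t$. Integrating over $y$ gives $\E N(s_t)\ge1/(16\lambda_t)$. Since $N$ is nonincreasing,
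\[
4\delta\ge\sum_{t\ge t_1}(s_t-s_{t+1})\E N(s_t)\ge c\sum_{t\ge t_1}\frac1{t^{3/2}\lambda_t}.
\]
This proves 1).

2) Let $\Psi_t(X)$ be the square root of the density of $T_t$ given $X$. It is a unit vector in an $L^2$ space, and it depends only on the first $t$ sample pairs. Define
\[
\psi_t(\mu)=\E_\mu\Psi_t(X),\qquad A_t(\mu)=\|\psi_t(\mu)\|_{L^2}^2 .
\]
Then $A_t$ is the expected affinity between the laws of $T_t$ given $X$ and given $X'$. It is nonincreasing in $t$, and $1-2\delta\le A_t\le A_0=1$.

For $s<t$, fix the sample pairs $X_{(s,t]}$ at times $s+1,\dots,t$. The squared norm of $\E[\Psi_t\mid X_{(s,t]}]$ is the expected affinity of $T_t$ between two runs that share these samples and have independent samples up to time $s$. Restricting $T_t$ to $T_s$ cannot decrease affinity, and $T_s$ does not depend on later samples. This squared norm is therefore at most $A_s$. Consequently,
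\begin{equation}
\E\big\|\E[\Psi_t\mid X_{(s,t]}]-\psi_t\big\|_{L^2}^2\le A_s-A_t.\label{variance}
\end{equation}

Let $n_k=2^k$ for $k\ge0$ and $n_{-1}=0$. Let $Z_k$ be the derivative in $\mu$ of the log-likelihood of $X_{(n_{k-1},n_k]}$. It has mean zero and variance at most $11\cdot2^k$. Differentiating a finite sum gives
\[
\psi_{n_j}'(\mu)=\sum_{k=0}^j\E[Z_k\Psi_{n_j}].
\]
Condition the $k$th term on $X_{(n_{k-1},n_j]}$ and apply \eqref{variance}. Its norm is at most $(11\cdot2^k(A_{n_{k-1}}-A_{n_j}))^{1/2}$. The Cauchy--Schwarz inequality now gives
\[
2^{-j}\|\psi_{n_j}'\|_{L^2}^2\le C\sum_{k=0}^j2^{-(j-k)/2}(A_{n_{k-1}}-A_{n_j}).
\]
For a fixed value $\ell=j-k$, the differences sum over $j$ to at most $2\delta(\ell+1)$. Hence
\begin{equation}
\sum_{j\ge0}2^{-j}\|\psi_{n_j}'(\mu)\|_{L^2}^2\le C\delta,\qquad\mu\in I.\label{energy}
\end{equation}

On the other hand, Jensen's inequality gives $\psi_t(\mu)^2\le P^t_\mu$ pointwise. Take $t\ge t_1$ and $y\in[\frac38,\frac58]$. By Lemma 5, the pointwise minimum of $\psi_t(y)$ and $\psi_t(y\pm\lambda_t)$ has norm at most $1/10$. Since $\|\psi_t(y)\|_{L^2}^2\ge1-2\delta$,
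\[
\int_{y-\lambda_t}^{y+\lambda_t}\|\psi_t'\|_{L^2}\ge\sum_\pm\|\psi_t(y\pm\lambda_t)-\psi_t(y)\|_{L^2}\ge\frac12 .
\]
Integrating over $y$ gives $\int_I\|\psi_t'\|_{L^2}\ge1/(16\lambda_t)$, and thus $\int_I\|\psi_t'\|_{L^2}^2\ge c/\lambda_t^2$. Integrating \eqref{energy} over $I$ yields
\[
\sum_{j:\,n_j\ge t_1}2^{-j}\lambda_{n_j}^{-2}\le C\delta .
\]
Finally, $\lambda_t\ge\lambda_{n_j}$ for $n_{j-1}<t\le n_j$, and the sum of $t^{-2}$ over this range is at most $2^{1-j}$. This proves 2). \hfill$\square$

Call $r$ \emph{attainable} if, for all losses satisfying Assumption 1, there are a $\delta$-stream private algorithm and a finite constant $M$ such that $\E F(\theta_t^i)-F^*\le Mr(t)$ for all $t$, all $i$ and all data distributions.

\hd{Corollary 1.} Fix $m\ge2$, a graph satisfying Assumption 2, a convex body $\Theta$, and $0<\delta\le1/50$. A positive nonincreasing function $r$ is attainable by public-coin algorithms if and only if
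\[
\sum_{t\ge1}\frac1{t^{3/2}r(t)}<\infty .
\]
It is attainable with secret randomness if and only if
\[
\sum_{t\ge1}\frac1{t^2r(t)^2}<\infty .
\]
The same criteria hold if the losses are also required to satisfy Assumption 3.

\hd{Proof.} If $r$ does not tend to zero, both series converge. Otherwise necessity follows from Theorem 3 applied to $Mr$.

For sufficiency, run Algorithm 2 with $b_j=\kappa2^{-j/2}/r(2^{j+2})$. By monotonicity of $r$, the first condition implies $\sum_jb_j<\infty$ and the second implies $\sum_jb_j^2<\infty$. Choose $\kappa>0$ so that the relevant sum is at most one. Theorem 2 gives privacy. For large $t\in[2^{j+1},2^{j+2})$, Theorem 1 b) bounds the gap by a fixed multiple of $r(2^{j+2})\le r(t)$. The bound $GD$ covers the finitely many remaining times. \hfill$\square$

\hd{Remark 4.} On the family \eqref{hard}, the thresholds are caused by the absence of a trusted curator. A curator can estimate $\nu=\mu_1-\mu_2$ by the empirical difference $\hat\nu_j$ on $2^j$ samples. With $\kappa_j=C2^{-j/2}\sqrt{\ln((j+2)/\delta)}$, Hoeffding's inequality gives $|\hat\nu_j-\nu|\le\kappa_j$ for all $j$ with probability at least $1-\delta/4$.

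Let the curator publish the sign of $\hat\nu_j$ if $|\hat\nu_j|>C_2U\kappa_j/\delta$, and zero otherwise, where $U$ is uniform on $[1,2]$ and $C_2$ is large. On the above event, replacing $\hat\nu_j$ by $\nu$ matters only if the threshold is within $\kappa_j$ of $|\nu|$. This is possible for $O(1)$ values of $j$, each with probability at most $2\delta/C_2$. The curator thus protects both streams and attains $O(\sqrt{(\ln\ln t)/t})$, a rate that fails both tests.

\subsection{Dependence on Dimension and Network Size}

Corollary 1 concerns the order in $t$ for fixed $d$, $m$ and $\delta$. We now bound the coefficient. The use of isoperimetry for such bounds follows \cite{HIKLY}.

\hd{Theorem 4.} Let $m\ge2$, $0<\delta\le1/1500$, and let $\Theta$ be a ball of diameter $D$. There are linear losses satisfying Assumption 1 with the following property. For every $\delta$-stream private algorithm and every $t$, there are data distributions for which
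\[
\E F(\theta_t^m)-F^*\ge\frac{cGD}{\sqrt m}\min\Big\{1,\frac{\sqrt d}{\delta\sqrt t}\Big\}.
\]

\hd{Proof.} Center the ball at zero. Agent $m$ has zero loss and constant data. Each agent $i<m$ has loss $G\langle\theta,x\rangle/\sqrt d$, where $x\in\{\pm1\}^d$ has independent coordinates and mean $\mu_i$. Draw the $\mu_i$ independently and uniformly from $[-a,a]^d$, where
\[
a=\min\Big\{\frac12,\frac{\sqrt{d/t}}{1200\,\delta}\Big\}.
\]
We first show that
\begin{equation}
\E\big\|\E[\mu_i\mid T_t]\big\|\le a\sqrt d/36.\label{posterior}
\end{equation}

Fix the other means and write $\mu=\mu_i$. Any finite family of probability laws has a coupling in which each pair disagrees with probability at most twice its total variation \cite{AS}. Apply this to the laws of $T_t$ given the first $t$ samples of agent $i$. Then $T_t$ is realized as a random map of these samples, and resampling them changes its value with probability at most $2\delta$. Conditioning on this map and on the other means can only increase the left side of \eqref{posterior}.

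For a fixed map, let $\mathcal{C}_\tau$ be the set of $\mu$ for which the value $\tau$ has probability at least $3/4$. Averaged over the map, $\mu$ lies outside all these sets with probability at most $8\delta$. It lies in some $\mathcal{C}_\tau$ while $T_t\ne\tau$ with probability at most $2\delta$. Both facts hold because the collision probability of a law is at most its largest atom.

The sample laws at $\mu$ and $\mu'$ are within total variation $\sqrt{2t/3}\,\|\mu-\mu'\|$. Different sets $\mathcal{C}_\tau$ are therefore more than $1/(2\sqrt t)$ apart, and the functions
\[
\chi_\tau(\mu)=\big(1-4\sqrt t\,\mathrm{dist}(\mu,\mathcal{C}_\tau)\big)_+
\]
have disjoint supports. Their gradients vanish almost everywhere on the union of the sets $\mathcal{C}_\tau$. Averaging also over the map, we obtain
\begin{gather*}
\E\sum_\tau\|\nabla\chi_\tau\|\le32\delta\sqrt t,\\
\E\sum_\tau|\mathbf{1}\{T_t=\tau\}-\chi_\tau|\le20\delta .
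\end{gather*}

For a fixed map, integration by parts in coordinate $k$ gives $\E[[\mu]_k\chi_\tau]=\frac12\E[(a^2-[\mu]_k^2)\partial_k\chi_\tau]$. Hence $\|\E[\mu\chi_\tau]\|\le\frac{a^2}2\E\|\nabla\chi_\tau\|$. The average of $\sum_\tau\|\E[\mu\mathbf{1}\{T_t=\tau\}]\|$ over the map is therefore at most
\[
16a^2\delta\sqrt t+20\delta a\sqrt d\le a\sqrt d/36,
\]
which proves \eqref{posterior}.

Let $Z=\sum_{i<m}\mu_i$ and $v=\E\|Z\|^2=(m-1)da^2/3$. The means are independent given $T_t$, so their conditional variances add. Using \eqref{posterior} and $\|\mu_i\|\le a\sqrt d$,
\[
\E\|\E[Z\mid T_t]\|^2=\sum_{i<m}\E\|\E[\mu_i\mid T_t]\|^2\le v/12 .
\]
Also $\E\|Z\|^4\le3v^2$, so H\"older's inequality gives $\E\|Z\|\ge\sqrt{v/3}$. Given $T_t$, the estimate $\theta_t^m$ is independent of $Z$. Its average gap is thus at least
\[
\frac{GD}{2m\sqrt d}\big(\E\|Z\|-\E\|\E[Z\mid T_t]\|\big)\ge\frac{GD\sqrt{v/12}}{2m\sqrt d}.
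\]
This is at least $cGDa/\sqrt m$, and some choice of the means has a gap no smaller than the average. \hfill$\square$

\section{Conclusion}

This paper shows that quantization can protect the entire i.i.d.\ stream of every agent while the network converges exactly, even if all randomness is public. For convex Lipschitz losses on a convex body, at least two agents and $\delta\le1/50$, two series tests characterize the attainable worst-case rates. They separate public from secret randomness. For smooth losses and small $\delta$, the coefficient $\sqrt{d/m}/\delta$ has the optimal order. We have not determined the best dimension dependence for nonsmooth losses, nor the exact joint dependence of the two series on $d$, $m$ and $\delta$.

\section*{Appendix}

We prove Theorem 1 in four steps. Steps I--III concern one executed epoch of Algorithm 1, and sums over $k$ run from $1$ to $K-1$.

\emph{Step I: The proximal updates.} The optimality condition for $z_k$ gives
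\begin{align*}
\langle g_k,z_k-\theta^*\rangle\le{}&\sum_{\ell=0}^{\ell(k)}\frac{\gamma_\ell}2\Big(\|z_{k-2^\ell}-\theta^*\|^2\\
&-\|z_k-\theta^*\|^2-\|z_k-z_{k-2^\ell}\|^2\Big).
\end{align*}
For each $\ell<q$, the first two terms telescope over the multiples of $2^\ell$. Of the last terms, we keep only those with $\ell=\ell(k)$. Since $\sum_{\ell<q}\rho_\ell<6$,
\begin{align}
\sum_k\langle g_k,z_k-\theta^*\rangle\le{}&3K\sigma_jD\nonumber\\
&-\sum_k\frac{\gamma_{\ell(k)}}2\|z_k-z_{k^-}\|^2.\label{prox}
\end{align}

\emph{Step II: The quantization errors.} Let $\xi_s$ be the average quantization error in round $s$. Given the data and the earlier rounds, it has mean zero and second moment at most $\sigma_j^2/\rho_{\ell(s)}^2$. The error $\zeta_k=g_k-\nabla F_n(v_k)$ is the sum of $\xi_s$ over $k$ and its ancestors, including $0$. Levels increase strictly along this chain. By orthogonality,
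\begin{equation}
\E\|\zeta_k\|^2\le4\sigma_j^2/\rho_{\ell(k)}^2.\label{noise}
\end{equation}

For $s\ge1$, the subtree rooted at $s$ is $J_s=\{s,\dots,s+2^{\ell(s)}-1\}$. Put $J_0=\{1,\dots,K-1\}$ and $0^-=0$. Expanding each difference along its path in the tree gives
\[
\sum_{k\in J_s}(z_k-z_{s^-})=\sum_{k\in J_s}2^{\ell(k)}(z_k-z_{k^-}).
\]
The point $z_{s^-}$ is determined before round $s$, so $\E\langle\xi_s,z_{s^-}-\theta^*\rangle=0$. Take the inner product of the last display with $\xi_s$ and sum over $s$. This yields
\[
\E\sum_k\langle\zeta_k,z_k-\theta^*\rangle=\E\sum_k2^{\ell(k)}\langle\zeta_k,z_k-z_{k^-}\rangle .
\]
The absolute value of the $k$th term on the right is at most
\[
\frac{\gamma_{\ell(k)}}2\|z_k-z_{k^-}\|^2+\frac{4^{\ell(k)}}{2\gamma_{\ell(k)}}\|\zeta_k\|^2 .
\]
The first parts are canceled by \eqref{prox}. Level $\ell$ contains $K/2^{\ell+1}$ indices, and $2^\ell=K\rho_\ell^4$. By \eqref{noise}, the second parts have total expectation at most $K\sigma_jD\sum_{\ell<q}\rho_\ell$. Hence
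\begin{equation}
\E\sum_k\langle\nabla F_n(v_k),z_k-\theta^*\rangle\le9K\sigma_jD.\label{regret}
\end{equation}

\emph{Step III: Progress in one epoch.} Let $H_k=F_n(v_k)-F_n(\theta^*)$. Convexity and the identity $(a+k)v_{k+1}=(a+k-1)v_k+z_k$ give
\begin{align*}
&(a+k)H_{k+1}-(a+k-1)H_k\\
&\quad\le\langle\nabla F_n(v_{k+1}),z_k-\theta^*\rangle\\
&\quad\le\langle\nabla F_n(v_k),z_k-\theta^*\rangle+LD^2/a .
\end{align*}
Sum over $k$, apply \eqref{regret}, and divide by $a+K-1=4a\ge2K/3$. We obtain
\[
\E H_K\le\tfrac14\E H_1+C(\sigma_jD+LD^2/K).
\]

Write $E_j=\E F(\vartheta_j)-F^*$. Replacing $F_n$ by $F$ costs at most $\frac54\E W_n$, which is at most $C\sigma_jD$ by Lemma 1. Since $K>2^j/(2\Delta)$,
\begin{equation}
E_{j+1}\le\tfrac14E_j+\omega_j,\quad\omega_j=C(\sigma_jD+LD^2\Delta2^{-j}).\label{recursion}
\end{equation}

\emph{Step IV: Completion of the proof.} We have
\[
\sigma_j=\frac{4\pi(G+18LD)\sqrt{d/m}}{\bar\delta\,b_j2^{j/2}} .
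\]
Since $b_j$ is nonincreasing, $\omega_{j-1}\le2\omega_j$. The first executed epoch $j_0$ satisfies $2^{j_0}<4\Delta$ and $E_{j_0}\le GD$. Iterating \eqref{recursion} gives
\[
E_{j+1}\le2\omega_j+4^{-(j+1-j_0)}GD,\qquad j\ge j_0 .
\]
This proves a) for $j\ge j_0$. For $j<j_0$ we have $t<8\Delta$, and the bound $GD$ suffices.

For b), the condition $2^j\ge4d\Delta(j+1)^2$ holds for all sufficiently large $j$. For these $j$, Lemmas 1 and 3 give
\[
E_{j+1}\le25d\alpha+CGD\sqrt{d/(m2^j)} .
\]
This inequality is trivial if the epoch is skipped because $\alpha>GD$. Substituting the value of $\alpha$ proves b).

Finally, if $\sum_j2^{-j/2}/b_j<\infty$, then $\sum_jE_j<\infty$ in both cases. The nonnegative gaps $F(\vartheta_j)-F^*$ are then summable almost surely, so they tend to zero. Continuity of $F$ shows that every accumulation point is optimal. \hfill$\square$

\end{document}
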